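\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem}

\let\leq\leqslant
\let\geq\geqslant

\title{Playing weighted Tron on Cacti}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In weighted \texttt{Tron}, Alice and Bob alternately grow two disjoint paths in a graph whose non-negative vertex weights sum to $1$. Alice moves first. Hoske, Rollin, Ueckerdt and Walzer proved that the largest lead Bob can force on a tree is $1/5$. We show that one additional edge breaks this bound: Bob can force a lead of $1/3$ on a unicyclic graph with $14$ vertices. We also prove that he cannot force more on any cactus. Thus his largest lead is exactly $1/3$ on both unicyclic graphs and cacti.
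\end{abstract}

\maketitle

\section{Introduction}

When two players compete for the vertices of a graph, moving first can be a handicap, because the second player may choose a position that exploits the first player's choice. How much this costs depends on the graph. We study this dependence for \texttt{Tron}, a path building game going back to Bodlaender and Kloks~\cite{BK90}.

An \emph{instance} $(G,w)$ consists of a finite graph $G$ and weights $w:V(G)\to\mathbb{R}_{\geq 0}$ of total sum $1$. Alice claims a start vertex, and Bob claims a different one. They then alternate, Alice first, each claiming an unclaimed neighbor of the last vertex of their own path. A player who is stuck drops out, and the other continues alone. The \emph{outcome} is the weight of Bob's path minus the weight of Alice's path. Its value under optimal play, with Bob maximizing and Alice minimizing, is the \emph{value} $\Delta(G,w)$ of the instance.

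On general graphs the value can be arbitrarily close to $1$, as Miltzow~\cite{M12} showed. For trees, Hoske, Rollin, Ueckerdt and Walzer~\cite{HRUW14} proved that the maximum value is $1/5$, and they asked for the maximum on other graph classes. They also found a cycle of value $1/5$ and conjectured that no cycle has a larger value. This suggests the following question.
\begin{center}
\textit{Does the bound $1/5$ extend to graphs assembled from edges and cycles?}
\end{center}

A \emph{cactus} is a connected graph in which every edge lies on at most one cycle. A connected graph with exactly one cycle is \emph{unicyclic}. We show that the answer is negative already for unicyclic graphs, and we determine the correct bound.

\begin{theorem}\label{thm:main}
Every instance $(G,w)$ in which $G$ is a cactus has $\Delta(G,w)\leq 1/3$. Equality holds for an instance on a unicyclic graph with $14$ vertices.
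\end{theorem}

So the first cycle raises the maximum value from $1/5$ to $1/3$, and further edge-disjoint cycles do not raise it again. Figure~\ref{fig:example} shows the extremal instance. Section~\ref{sec:proof} contains the proof, and Section~\ref{sec:open} lists two open problems.

\begin{figure}[htb]
\centering
\begin{tikzpicture}[vertex/.style={circle,draw,fill=white,inner sep=1.6pt}]
 \draw (0,0) circle (1.5);
 \foreach \i in {0,...,11}{
  \node[vertex] (v\i) at ({225-30*\i}:1.5) {};
  \node at ({225-30*\i}:1.15) {\scriptsize $v_{\i}$};
 }
 \node[vertex,fill=black,label=above left:{$1/6$}] at (135:1.5) {};
 \node[vertex,fill=black,label=above right:{$1/6$}] at (45:1.5) {};
 \node[vertex,fill=black,label=left:{$1/3$},label=below:{$\ell$}] (l) at (225:2.3) {};
 \node[vertex,fill=black,label=right:{$1/3$},label=below:{$r$}] (r) at (-45:2.3) {};
 \draw (l)--(v0) (r)--(v9);
\end{tikzpicture}
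\caption{A unicyclic instance of value $1/3$. White vertices have weight $0$.}
\label{fig:example}
\end{figure}

\subsection*{Related work}

Bodlaender and Kloks~\cite{BK90} solved unweighted \texttt{Tron} on trees in polynomial time. Deciding the winner is PSPACE-complete on directed graphs~\cite{B93} and on undirected graphs~\cite{M12}. In Miltzow's extremal graphs, Bob waits outside a long cycle until Alice has committed to a direction. These graphs contain many overlapping cycles, so they give no lower bound for cacti.

The work closest to ours is~\cite{HRUW14}. From there we take the idea of using Bob's optimal replies to locate the decisive part of the graph, as well as the argument for the case that this part is an edge. As in~\cite{HRUW14}, and earlier in the solution of Winkler's \texttt{Pizza Game} by Knauer, Micek and Ueckerdt~\cite{KMU11}, we add up inequalities for several strategies to see that one of them succeeds. The new difficulty is that on a cycle the players can meet even after moving away from each other.

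\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Subsection~\ref{sub:example} proves the lower bound. For the upper bound, we reduce to a single cycle in Subsection~\ref{sub:reduction} and describe Alice's strategies in Subsection~\ref{sub:plans}. The analysis then depends on how much weight is available at a single vertex of that cycle (Subsections~\ref{sub:small} and~\ref{sub:large}).

\subsection{The extremal instance}\label{sub:example}

Take a cycle $v_0v_1\dots v_{11}$ and attach a leaf $\ell$ to $v_0$ and a leaf $r$ to $v_9$. Give weight $1/3$ to each leaf, weight $1/6$ to each of $v_3$ and $v_6$, and weight $0$ to all other vertices.

\begin{lemma}\label{lem:example}
This instance has value at least $1/3$.
\end{lemma}
\begin{proof}
By the symmetry $v_i\mapsto v_{9-i}$ (indices modulo $12$), three cases cover all starts of Alice.

If she starts at $\ell$, Bob starts at $v_0$ and follows $v_0v_1\dots v_9r$. He gets $2/3$ and she gets $1/3$.

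If she starts at $v_2$, $v_3$ or $v_4$, Bob follows $\ell v_0v_{11}v_{10}v_9r$. He reaches $v_0$ in one move and $v_9$ in four, whereas she needs at least two and five moves. So he gets $2/3$.

If she starts at $v_{11}$, $v_0$ or $v_1$, Bob follows $rv_9v_8\dots v_3$ as far as possible. He reaches $v_9$ in one move and $v_6$ in four, whereas she again needs at least two and five. So he gets at least $1/2$. If Alice does not claim $\ell$, she gets at most $1/6$. If she does, her path lies in $\{v_{11},v_0,v_1,\ell\}$, so Bob also claims $v_3$ and gets $2/3$.
\end{proof}

\subsection{Reducing to one cycle}\label{sub:reduction}

From now on $G$ is a cactus. We multiply all weights by $3$ and \emph{assume for a contradiction that the value $\Delta$ exceeds $1$}. For each start of Alice we fix an optimal start of Bob. From there he achieves an outcome greater than $1$, however she continues.

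For a block $C$ of $G$ and $v\in V(C)$, let $G_v$ be the component of $G-E(C)$ containing $v$. We choose $C$ so that, for every $v\in V(C)$, Bob answers the start $v$ outside $G_v$. To find such a block, orient the block-cut tree. An edge between a cut vertex $v$ and a block points to the block if Bob's answer to $v$ lies in the component of $G-v$ meeting that block, and to $v$ otherwise. Every cut vertex has an outgoing edge, so any sink is a block as required.

For $v\in V(C)$ write $w_v=w(v)$. Let $w_v+p_v$ be the largest weight of a path in $G_v$ starting at $v$, and let $w_v+p_v+p'_v$ be the largest weight of any path in $G_v$. Then $0\leq p'_v\leq p_v$. Indeed, if $Q$ is a path in $G_v$, walking from $v$ to $Q$ and on to either end of $Q$ gives two paths starting at $v$ whose weights sum to at least $w(Q)+w_v$.

Suppose $C$ is an edge $uv$. Starting at $u$, Alice gets $w_u+p_u$, and Bob gets at most $w_v+p_v+p'_v$. Adding the symmetric bound gives $2\Delta\leq p'_u+p'_v\leq 3/2$, a contradiction. Hence $C$ is a cycle.

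We number its vertices $0,\dots,n-1$ and read them modulo $n$. The vertex $0$ will be chosen later. An \emph{arc} $[u,v]$ is a subpath $u,u+1,\dots,v$ of $C$, and $w[u,v]$ is its weight. A round bracket excludes the corresponding end. We put
\[
 Z=w(C)\qquad\text{and}\qquad \pi_v=p_v+w_v/2.
\]

We regard $p_v$ and $p'_v$ as two \emph{prizes} located at $v$. Prizes are distinct objects even if their weights are equal or zero. An \emph{item} is a prize or a vertex of $C$, so all items together weigh at most $3$. An arc $[u,v]$ \emph{holds} its vertices and two prizes, namely $p_u,p_v$ if $u\neq v$, and $p_u,p'_u$ if $u=v$. Its \emph{score} $\omega[u,v]$ is the total weight of these items. The scores of two disjoint arcs therefore sum to at most $3$.

If Alice starts on $C$, then Bob starts in some $G_c$ and finishes in some $G_d$. \emph{Bob's arc} is the arc between $c$ and $d$ along which he travels, or $[c,c]$ if $c=d$. His path weighs at most the score of this arc.

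\subsection{Stop and run strategies}\label{sub:plans}

A \emph{route} $u\to v$ is an arc with ends $u$ and $v$, directed from $u$ to $v$. Which of the two arcs is meant will be clear from the context. The \emph{front} of an arc $T$ disjoint from the route is the first vertex of $T$ that one meets when continuing in the direction of the route. Alice has two \emph{plans} for the route. In both she starts at $u$ and walks to $v$.
\begin{enumerate}[label=(\roman*)]
\item In the \emph{stop plan} she then follows a heaviest path from $v$ in $G_v$. The \emph{gain} of this plan is the weight of the route plus $p_v$.
\item In the \emph{run plan} she continues along $C$ until she is blocked. The \emph{gain} of this plan against $T$ is the weight of the vertices from $u$ up to, but excluding, the front of $T$.
\end{enumerate}
An arc $T$ \emph{refutes} a plan if it is disjoint from the route and $\omega(T)$ exceeds the gain by more than $1$. If Alice uses a plan that has no refuter, then Bob's arc must meet the route.

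A route is \emph{unsafe} if its run plan and the stop plans of all its initial segments, including the route itself, have refuters. Otherwise it is \emph{safe}.

\begin{lemma}\label{lem:stop}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Let a stop plan have gain $\gamma$, and let $\lambda$ be the weight of the prizes on its route that it does not collect. If $2\gamma+\lambda\geq 2$, the plan has no refuter.
\item If every prize weighs at most $P$, then every route containing an arc of score at least $1+P$ is safe.
\end{enumerate}
\end{lemma}
\begin{proof}
In (a), an arc disjoint from the route has score at most $3-\gamma-\lambda\leq 1+\gamma$. In (b), stop at the last vertex of the given arc. If $p$ is the other prize of that arc, then $\gamma\geq 1+P-p\geq 1$, and (a) applies.
\end{proof}

We say that a triple $(u,c,v)$ \emph{surrounds} the vertex $a$ if $a<u<c<v<a+n$ and
\[
 v-u<n/2,\qquad \omega[u,c]>1+w[a,u),\qquad \omega[c,v]>1+w(v,a+n].
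\]
This describes a start of Bob from which he wins a head-on race in either direction.

\begin{lemma}\label{lem:race}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every route with only one vertex is unsafe.
\item Let $a\to a+\alpha$ and $a\to a-\beta$ be safe routes in opposite directions, with $n-\alpha-\beta\geq\max\{\alpha,\beta\}$. Then $a$ is surrounded by a triple $(u,c,v)$ with $u\leq a+\alpha<c<a+n-\beta\leq v$. In particular, $\alpha+\beta\leq n/2$ is impossible.
\item If $1\leq v-u\leq n/2$, there is an $s\in[u,v)$ for which the routes $s\to u$ and $s+1\to v$ inside $[u,v]$ are both unsafe.
\end{enumerate}
\end{lemma}
\begin{proof}
Let Alice start at $a$. Bob answers in some $G_c$ with $c\neq a$, so his arc avoids $a$. This proves (a).

For (b), suppose $c$ lies on one of the two routes. Bob then needs at least $n-\alpha-\beta$ moves to reach the other route, and Alice, who moves first, completes it before he arrives. This is impossible because that route is safe. So $a+\alpha<c<a+n-\beta$.

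Now let Alice use an unrefuted plan for the first route or an initial segment of it. Bob must block her, so his arc is $[u,c]$ with $u\leq a+\alpha$, and she claims $[a,u)$. Hence $\omega[u,c]>1+w[a,u)$. Since he reaches $u$ first, $c-u<u-a$. The second route likewise gives $v$ with $v-c<a+n-v$. Adding the last two inequalities yields $v-u<n/2$. As $v-u\geq n-\alpha-\beta$, we get $\alpha+\beta>n/2$.

For (c), let $s+1$ be the first vertex after $u$ whose route to $v$ is unsafe. It exists by (a). Then $s\to u$ is unsafe, by (a) if $s=u$ and by (b) otherwise.
\end{proof}

We need one counting lemma. Split $[1,n)$ into three consecutive, possibly empty, parts
\[
 X=[1,a),\qquad M=[a,b],\qquad Y=(b,n).
\]
Let $T_X$, $T_M$ and $T_Y$ be arcs disjoint from $[0,a)$, $M$ and $(b,n]$, respectively. Let $\Sigma$ be the sum of their scores, and let $\sigma$ be the weight of the prizes held by both $T_X$ and $T_Y$. These prizes are located in $M$. We call $T_M$ \emph{anchored} if each of its two prizes is $p_0$ or is also held by $T_X$ or $T_Y$.

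\begin{lemma}\label{lem:count}
Suppose every prize weighs at most $\pi_0$. Then
\[
 \Sigma\leq 3+Z+\sigma+\pi_0\qquad\text{and}\qquad \Sigma\leq 3+Z+2\pi_0.
\]
If $T_M$ is not anchored, then $\Sigma\leq 3+Z+\sigma$.
\end{lemma}
\begin{proof}
Every item is held by at most two of the arcs, and the items at $0$ can be held only by $T_M$. Let $\tau$ be the weight of the prizes that $T_M$ shares with the other two arcs. Then $\Sigma\leq 3+Z+\sigma+\tau-w_0$, and we may subtract $p_0$ if $T_M$ does not hold $p_0$.

If $T_M$ holds $p_0$, then $\tau\leq\pi_0$, and $\tau=0$ unless $T_M$ is anchored. Otherwise $\tau\leq 2\pi_0$, and $\tau\leq\pi_0$ unless $T_M$ is anchored. Since $w_0+p_0\geq\pi_0$, the first and last bounds follow. For the second bound, note that if $\sigma>\pi_0$, then $T_X$ and $T_Y$ hold the same two prizes, so $T_M$ is not anchored.
\end{proof}

\subsection{Small prizes}\label{sub:small}

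In this subsection we assume $\pi_v\leq 1/2$ for all $v$, and we choose $0$ so that $p_0$ is a largest prize. Then
\begin{equation}\label{eq:small}
 \omega(T)\leq 1+w(T)\quad\text{for every arc }T,
\end{equation}
and arcs with one vertex have score at most $1$. The score of any other arc $[u,v]$ is $\pi_u+\pi_v$ plus the sum of $(w_i+w_{i+1})/2$ over its edges $\{i,i+1\}$. Hence
\begin{equation}\label{eq:disjoint}
 \text{three pairwise edge-disjoint arcs have total score at most }3+Z.
\end{equation}
We first rule out surrounding triples, and then find a start to which Lemma~\ref{lem:race}(b) applies.

\begin{lemma}\label{lem:surround}
No vertex $a$ is surrounded by a triple $(u,c,v)$ with $c\neq 0$ and $0\in[u,v]\cup\{a\}$.
\end{lemma}
\begin{proof}
Suppose otherwise. Let $I=[u,v]$, let $J$ be the arc formed by the remaining vertices, and put $\varepsilon=w_a+1-2\pi_c\geq w_a$. Since $\omega[u,c]+\omega[c,v]=\omega(I)+2\pi_c$, we have
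\begin{equation}\label{eq:I}
 \omega(I)>1+w(J)+\varepsilon.
\end{equation}
Split $I$ into $I_1=[u,s]$ and $I_2=[s+1,v]$ as in Lemma~\ref{lem:race}(c). By reflection we may assume $c\in I_1$. The stop plans of $s\to u$ and $s+1\to v$ have gains $\gamma_1=w(I_1)+p_u$ and $\gamma_2=w(I_2)+p_v$, which sum to $\omega(I)$. Let $R_i$ be an arc of largest score disjoint from $I_i$. Then $\omega(R_i)>1+\gamma_i$.

\medskip\noindent\textbf{Step 1: The shape of $R_1$ and $R_2$.}
We have
\begin{equation}\label{eq:gamma}
 \gamma_1\geq\omega[u,c]-p_c>1+w_a-p_c\geq 1/2.
\end{equation}
Applying~\eqref{eq:small} to $R_1$ gives $\gamma_1<w(J)+\gamma_2$, so~\eqref{eq:I} yields $\gamma_2>1/2$ as well. Thus both $R_i$ have score above $3/2$. Neither lies inside $J$: otherwise $w(J)>1/2$ by~\eqref{eq:small}, and the disjoint arc $I$ would also have score above $3/2$.

All common vertices of $R_1$ and $R_2$ lie in $J$, yet their scores sum to more than $3+w(J)$. So they hold a common prize, which means that
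\[
 R_1=[r,k]\quad\text{and}\quad R_2=[k,q]\qquad\text{with }q\in I_1,\ r\in I_2,\ k\in J.
\]
Put $A=w(J)-w_k$, and let $N$ be the weight of the items held by neither arc. From $2+\omega(I)<\omega(R_1)+\omega(R_2)\leq 3+w_k+p_k-N$ and~\eqref{eq:I} we get
\begin{equation}\label{eq:N}
 N+A+\varepsilon<p_k\leq p_0\leq 1/2.
\end{equation}
In particular one of the arcs holds $p_0$, so $0\in\{k,q,r\}$.

If $q<c$, then $N+\varepsilon\geq w_c+p_c+1-2\pi_c\geq 1/2$, contrary to~\eqref{eq:N}. So $q\geq c$. If $q>c$, then $1+\gamma_1<\omega(R_1)\leq 3-\gamma_1-p_c-p_q$, and~\eqref{eq:gamma} gives $p_q<p_c$. As $c\neq 0$, we have $q\neq 0$ whether $q=c$ or $q>c$. By the hypothesis on $0$ it follows that
\begin{equation}\label{eq:either}
 r=0\qquad\text{or}\qquad k=a=0.
\end{equation}

\medskip\noindent\textbf{Step 2: Using the run plans.} We claim that
\begin{equation}\label{eq:run}
 \omega(R_1)+\omega(R_2)>2+w(I)+A=2+Z-w_k.
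\end{equation}
First let $r=v$. If $v=0$, then $p_v>A$ by~\eqref{eq:N}, so $\omega(I)\geq w(I)+A$ and the claim holds. The alternative $k=a=0$ cannot occur, since~\eqref{eq:N} would give
\[
 \omega(R_1)+\omega(R_2)\leq\omega(I)+p_q+(A+w_0)+2\pi_0<\omega(I)+2.
\]

Now let $r\neq v$. Take refuters $Q_1$ and $Q_2$ of the run plans of $s\to u$ and $s+1\to v$, with fronts $k_1$ and $k_2$. As $\omega(Q_i)\leq\omega(R_i)$, it suffices to show that the two gains sum to at least $w(I)+A$. This is clear if a front lies outside $J$, or if $k_1=k_2=k$. We show that one of these situations occurs.

Suppose $k_1,k_2\in J$. An arc inside $J$ has score at most $A+N+w_k+p_k<2\pi_k\leq 1$. So the other ends of $Q_1$ and $Q_2$ lie in $I_2$ and $I_1$. By the maximality of $R_1$ and $R_2$, moving these ends to $r$ and $q$ does not decrease the scores. Thus
\[
 \omega[r,k_1]+\omega[k_2,q]>2+w(I)>3+w(J)-p_u-p_v.
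\]
These two arcs hold neither $p_u$ nor $p_v$, and their common vertices lie in $J$. So they hold a common prize, that is, $k_1=k_2$. If this vertex were not $k$, both arcs would also miss $p_k>N\geq p_{k_1}$, and the displayed inequality would fail. This proves~\eqref{eq:run}.

\medskip\noindent\textbf{Step 3: Starting at $k$.}
Since $\omega(R_1)+\omega(R_2)\leq 1+2p_k+Z+w_k$, inequality~\eqref{eq:run} gives $w_k+p_k>1/2$. By Lemma~\ref{lem:race}(a), some arc $T=[o,o']$ avoiding $k$ has $\omega(T)>1+w_k+p_k>3/2$. It must meet both $R_1$ and $R_2$, so it contains $[q,r]$. Moreover,
\[
 \omega(R_1)+\omega(R_2)+\omega(T)>3+Z+p_k.
\]
Let $\tau$ be the weight of those prizes among $p_q,p_r$ that $T$ holds. Let $\rho$ be the weight of the vertices of $C-k$ outside $T$, together with the prizes held by none of the three arcs. The left side above is at most $3+Z+p_k+\tau-\rho$, so $\tau>\rho$. Hence $o=q$ or $o'=r$. By~\eqref{eq:disjoint}, exactly one of these holds.

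If $o=q$, then $p_q>\rho\geq p_u+w[u,q)$. But $\omega[u,c]>1$ shows that the right side exceeds $1-p_c-w_c\geq p_q$ when $q=c$, and exceeds $1-p_c\geq p_q$ when $q>c$. This is a contradiction.

So $o'=r$ and $o\neq q$. Now $\omega(T)+\omega(R_1)=p_o+w[o,k)+2\pi_r+w_k+p_k$, whence
\begin{equation}\label{eq:R1}
 1+w(I_1)<\omega(R_1)<p_o+w[o,k).
\end{equation}
With~\eqref{eq:run} this gives $\omega(R_2)>2-p_o$. Since $R_2$ misses $p_o$, $p_r$ and the vertices of $(s,k)$, we obtain $p_r+w(s,k)<1$. On the other hand, \eqref{eq:R1} gives $1<p_o+A+w(s,k)$. Therefore $p_r<p_o+A\leq N+A<p_0$. So $r\neq 0$, and~\eqref{eq:either} forces $k=a=0$. But then~\eqref{eq:gamma} yields
\[
 \omega(R_1)\leq p_r+w(s,k)+w_0+p_0<1+w_0+p_0<1+\gamma_1,
\]
a contradiction.
\end{proof}

\begin{lemma}\label{lem:answer}
After reflecting $C$ about $0$ if necessary, there are arcs $B=[c,d]$ and $B'=[c,e]$ in $[1,n)$ with
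\[
 d-c<n-d,\qquad \omega(B)>1+w(d,n],\qquad \omega(B')>1+w[0,c).
\]
\end{lemma}
\begin{proof}
Let Alice start at $0$, and let Bob answer in $G_c$. She can run along $C$ in either direction until she is blocked. In each case Bob's arc has score above $1$, so it contains an edge, and it leaves $c$ either towards her or away from her.

He cannot move towards her in both cases. Otherwise $0$ would be surrounded, as in the proof of Lemma~\ref{lem:race}(b), contradicting Lemma~\ref{lem:surround}.

Suppose he moves away in both cases. His arcs $T_X=[c,e]$ and $T_Y=[e',c]$ then have scores above $1+w[0,c)$ and $1+w(c,n]$. Put $M=\{c\}$, and let $T_M$ refute the stop plan of this one-vertex route. Then $\Sigma>3+Z+p_c$ and $\sigma=p_c$, so $T_M$ is anchored by Lemma~\ref{lem:count}. Its ends are among $0,e,e'$, and it avoids $c$. Hence the three arcs are edge-disjoint, contradicting~\eqref{eq:disjoint}.

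Up to reflection, Bob therefore moves away when Alice runs through $0,1,\dots$, which gives $B'$. He moves towards her when she runs through $n,n-1,\dots$, which gives $B$. Finally, $d-c<n-d$ because he reaches $d$ first.
\end{proof}

\begin{lemma}\label{lem:smallcase}
Some vertex $v$ has $\pi_v>1/2$.
\end{lemma}
\begin{proof}
Suppose not, and take $B$ and $B'$ from Lemma~\ref{lem:answer}. Call $i\in[1,n)$ \emph{left-good} if the stop plan of the route $i,i-1,\dots,0$ has no refuter, and \emph{right-good} if that of $i,i+1,\dots,n$ has none. Let $a^*$ be the first left-good vertex in $[c,n)$, or $n$ if there is none. Let $b^*$ be the last right-good vertex in $[1,d]$, or $0$ if there is none.

We claim that $a^*\leq b^*$ and that both routes along $[a^*,b^*]$ are safe. This suffices, because $b^*-a^*\leq d-c<n-b^*$. Indeed, Lemma~\ref{lem:race}(b) then applies to the routes from $a^*$ to $0$ and $b^*$ if $a^*\leq n-b^*$, and to the routes from $b^*$ to $a^*$ and $n$ otherwise. Since $0$ is the end of one of the routes, the resulting triple contradicts Lemma~\ref{lem:surround}.

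Suppose the claim fails. Let $M=[a,b]$ be $[a^*,b^*]$ if $a^*\leq b^*$, and the single vertex $\max\{c,b^*\}$ otherwise. Then $M\subseteq[c,d]$, and some route along $M$ is unsafe. Let $T_M$ refute its stop plan. If $a=c$, put $T_X=B'$. Otherwise $a-1$ is not left-good, and we let $T_X$ be a refuter witnessing this. Similarly, put $T_Y=B$ if $b=d$, and otherwise let $T_Y$ witness that $b+1$ is not right-good. If $\iota$ of the inequalities $a>c$ and $b<d$ hold, then
\[
 \Sigma>3+Z+w_0+\iota p_0\geq 3+Z+\iota\pi_0.
\]
By Lemma~\ref{lem:count} we have $\iota\neq 2$.

\medskip\noindent\textbf{Case 1: $\iota=1$.}
One of $T_X,T_Y$ was chosen as a refuter. Call it $U$. As $\omega(U)>1+p_0$, Lemma~\ref{lem:stop}(b) shows that $U$ does not lie inside $M$. So $U$ has at most one end in $M$, and $\sigma\leq\pi_0$. Lemma~\ref{lem:count} now implies that $T_X$ and $T_Y$ have a common end in $M$ and that $T_M$ is anchored.

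If $U=T_X$, the common end is $d$, and the other end of $U$ lies in $Y$. If $U=T_Y$, the common end is $c$ or $e$, and the other end of $U$ is some $j\in X$. In the first situation, and in the second with common end $c$, the arcs $T_X$ and $T_Y$ leave their common end in opposite directions. The anchored arc $T_M$ is then edge-disjoint from both, contradicting~\eqref{eq:disjoint}.

In the remaining situation $B'=[c,e]\subseteq M$ and $T_M=[0,j]$. Applying~\eqref{eq:small} to $B'$ gives $w(M)>w[0,c)$, and applying it to $T_M$ gives the reverse inequality.

\medskip\noindent\textbf{Case 2: $\iota=0$.}
Here $M=B$, so $\omega(T_M)>1+\omega(B)-p_0>3/2$. The disjoint arcs $T_M$ and $B$ have total score above $3-p_0$, so $T_M$ holds $p_0$. Thus $T_M$ lies in $(d,n]$ or in $[0,c)$. In the first case~\eqref{eq:small} gives $\omega(T_M)<\omega(B)$, a contradiction. In the second it gives $\omega(T_M)<\omega(B')$, so $T_M$ and $B'$ are disjoint arcs with scores above $3/2$, again a contradiction.
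\end{proof}

\subsection{One large prize}\label{sub:large}

We now choose $0$ so that $P=\pi_0$ is maximum. Then $P>1/2$ by Lemma~\ref{lem:smallcase}, and every prize weighs at most $P$.

Let $t=\lfloor n/2\rfloor$. Let $a$ be the first vertex of $[1,t]$ for which the stop plan of $a,a-1,\dots,0$ has no refuter, or $a=t+1$ if there is none. Let $b$ be the last vertex of $[t+1,n)$ for which the stop plan of $b,b+1,\dots,n$ has no refuter, or $b=t$ if there is none. We put
\[
 X=[1,a),\quad M_1=[a,t],\quad M_2=[t+1,b],\quad Y=(b,n),\quad M=M_1\cup M_2.
\]
By Lemma~\ref{lem:race}(b), the routes $a\to t$ along $M_1$ and $b\to t+1$ along $M_2$ are unsafe whenever they are non-empty. We will not use the value of $t$ again, so the two sides are symmetric.

Let $x=w(X)+w_0/2$ and $y=w(Y)+w_0/2$. Let $T_X$ and $T_Y$ be arcs of largest score disjoint from $[0,a)$ and $(b,n]$, respectively. By the choice of $a$ and $b$, and by Lemma~\ref{lem:race}(a) if $X$ or $Y$ is empty,
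\begin{equation}\label{eq:heavy}
 \omega(T_X)>1+P+x\qquad\text{and}\qquad\omega(T_Y)>1+P+y.
\end{equation}
Let $\lambda_X$ and $\lambda_Y$ be the total weights of the prizes in $X$ and in $Y$. Let $\mu_X$ and $\mu_Y$ be the total weights of the prizes in $M$ that are missed by $T_X$ and by $T_Y$. Since $\omega(T_X)\leq 3-P-x-\lambda_X-\mu_X$, and likewise for $T_Y$, we get
\begin{equation}\label{eq:XY}
 2x+\lambda_X+\mu_X<2-2P\qquad\text{and}\qquad 2y+\lambda_Y+\mu_Y<2-2P.
\end{equation}
In particular,
\begin{equation}\label{eq:delta}
 \delta:=2-2P-x-y-\tfrac12(\lambda_X+\lambda_Y)>\tfrac12(\mu_X+\mu_Y).
\end{equation}

No arc disjoint from $M$ has score above $1+w(M)$. Otherwise~\eqref{eq:heavy} would give $\Sigma>3+Z+2P$, contradicting Lemma~\ref{lem:count}. Applied to $T_X$, this shows that $M$ is non-empty. It also shows that a refuter of the run plan along $M_1$ or $M_2$ has its front in $M$. Hence both $M_1$ and $M_2$ are non-empty. We fix refuters of the run plans along $M_1$ and $M_2$, and call their fronts $k\in M_2$ and $l\in M_1$, respectively.

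For $v\in M$, the stop plans of $a\to v$ and $b\to v$ have gains
\[
 f(v)=w[a,v]+p_v\qquad\text{and}\qquad g(v)=w[v,b]+p_v.
\]

\begin{lemma}\label{lem:bounds}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item We have $p_k+p_l>\delta$ and $w[a,k)<g(k)+x+y+P-1$.
\item If the stop plan of $b\to k$ has a refuter with front $m\in M$, then $p_m-w(m,k)>\delta$ and $f(m)+x+\max\{P,1-P/2\}>1+g(k)$.
\item An arc disjoint from $M$ has score less than $2-P$ if $0$ is an inner vertex of it, and less than $1+P/2$ otherwise.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_X$ be the weight of a largest prize in $X$, or $0$ if $X$ is empty, and put $\beta_X=\max\{P,x+e_X\}$. Define $e_Y$ and $\beta_Y$ symmetrically. By~\eqref{eq:XY} we have $x+\lambda_X/2<1-P<P$. As $e_X\leq\min\{P,\lambda_X\}$, it follows that $x+e_X<1-P/2$ and
\[
 \beta_X\leq P+x,\qquad \beta_X\leq P+\lambda_X/2,\qquad \beta_X\leq\max\{P,1-P/2\}.
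\]
The analogous bounds hold for $Y$. In particular, $x+y+\beta_X+\beta_Y\leq 2-\delta$.

An arc $[k,v]$ with $k\leq v<n+a$ has score at most $g(k)+y+P$ if $v\leq n$, and at most $g(k)+y+x+e_X$ if $v>n$. This bound and its mirror image, applied to the refuters in the statement, give
\begin{align*}
 1+w[a,k)&<g(k)+y+\beta_X,\\
 1+w(l,b]&<f(l)+x+\beta_Y,\\
 1+g(k)&<f(m)+x+\beta_Y.
\end{align*}
The first line, and its sum with the second, give (a). The third line, and its sum with the first, give (b).

In (c), an arc with inner vertex $0$ has score at most $x+e_X+y+e_Y<2-P$. Any other arc lies in $[0,a)$ or in $(b,n]$, say in the former. Its score is at most $2P+x$. It is also less than $2-P-x$, because the arc is disjoint from $T_X$. The average of these two bounds is $1+P/2$.
\end{proof}

\begin{lemma}\label{lem:inside}
One of $T_X$ and $T_Y$ lies inside $M$.
\end{lemma}
\begin{proof}
Otherwise each of them holds at most one prize located in $M$. Let $p_i$ be a largest prize in $M$ held by one of them. Suppose there is no such prize, or that $i\notin\{k,l\}$. Then $\mu_X,\mu_Y\geq p_k+p_l$, because an arc holding one of $p_k,p_l$ misses the other and also misses $p_i$. This contradicts Lemma~\ref{lem:bounds}(a) and~\eqref{eq:delta}. So by symmetry we may assume $i=k$.

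Then $\omega(T_X)\leq w[a,k)+g(k)+y+\lambda_Y$. Combining this with~\eqref{eq:heavy} and Lemma~\ref{lem:bounds}(a) gives $2g(k)+2y+\lambda_Y>2$, so $g(k)>P$ by~\eqref{eq:XY}. A refuter of the stop plan of $b\to k$ therefore has score above $1+P$. By Lemma~\ref{lem:bounds}(c) its front $m$ lies in $M$, and so $p_m>\delta$.

Each of $T_X,T_Y$ either misses $p_m$, or holds it and misses $p_k\geq p_m$. Hence $\mu_X,\mu_Y\geq p_m>\delta$, contradicting~\eqref{eq:delta}.
\end{proof}

Fix $H=[j,i]\in\{T_X,T_Y\}$ with $H\subseteq M$. By Lemma~\ref{lem:stop}(b), $H$ lies inside neither $M_1$ nor $M_2$, so $j\in M_1$ and $i\in M_2$. By~\eqref{eq:heavy},
\begin{equation}\label{eq:H}
 h:=\omega(H)-1-w_0-p_0>0\qquad\text{and}\qquad 3-\omega(H)-p_0<2-2P<1.
\end{equation}
The next two lemmas give incompatible bounds on the length of $H$.

\begin{lemma}\label{lem:long}
The arc $H$ has more than $n/2$ edges.
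\end{lemma}
\begin{proof}
We first note that
\begin{equation}\label{eq:outside}
 w(0,j)\leq p_j+h.
\end{equation}
If $H=T_Y$, then comparing $H$ with $[1,i]$ gives $w(0,j)\leq p_j$. If $H=T_X$, then comparing $H$ with $[a,i]$ gives $w[a,j)\leq p_j$, while $w(X)<h$ by~\eqref{eq:heavy}. Symmetrically, $w(i,n)\leq p_i+h$.

Suppose $H$ has at most $n/2$ edges, and split it into $[j,s]$ and $[s+1,i]$ as in Lemma~\ref{lem:race}(c). Let $\gamma_1,\gamma_2$ be the gains of the stop plans of $s\to j$ and $s+1\to i$, and let $R_1,R_2$ be refuters of these plans. Since $\gamma_1+\gamma_2=\omega(H)$,
\begin{equation}\label{eq:split}
 \omega(R_1)+\omega(R_2)>2+\omega(H)=3+w_0+p_0+h.
\end{equation}
By Lemma~\ref{lem:stop}(a) both gains are below $1$, so both exceed $\omega(H)-1$. Thus $R_1$ and $R_2$ have scores above $\omega(H)>3/2$, and both meet $H$.

No item of $H$ is held by both refuters. If neither held $p_0$, then~\eqref{eq:H} would contradict~\eqref{eq:split}. By symmetry we may assume that $R_2$ holds $p_0$, so $R_2=[0,v]$ with $j\leq v\leq s$. Write $R_1=[u,u']$ with $s<u\leq i$ and $u'<n+j$.

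If $u'\leq n$, the common items of the two arcs weigh at most $w_0+p_0$, contradicting~\eqref{eq:split}. So $u'>n$. The arcs then share no prize, and by~\eqref{eq:outside} their common vertices weigh at most $w_0+p_j+h$. If $v>j$, both arcs miss $p_j$, contradicting~\eqref{eq:split}. If $v=j$, both miss the vertices of $(j,s]$. From
\[
 p_j+w_j+w(j,s]=\gamma_1>w_0+p_0\qquad\text{and}\qquad 2p_j+w_j\leq 2p_0+w_0
\]
we get $w(j,s]>p_j-p_0$. Again~\eqref{eq:split} fails.
\end{proof}

\begin{lemma}\label{lem:short}
The arc $H$ has fewer than $n/2$ edges.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:race}(b), it suffices to show that the routes $n,n-1,\dots,i$ and $0,1,\dots,j$ are both safe.

Let $\mu$ be the weight of the prizes in $M$ that $H$ misses. Counting the items outside $H$ other than $p_0$, we obtain $\mu+x+y+\lambda_X+\lambda_Y<2-2P$ from~\eqref{eq:H}. Hence $\delta>\mu$. By Lemma~\ref{lem:bounds}(a), $H$ holds $p_k$ or $p_l$, so by symmetry we may assume $k=i$.

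We have
\[
 \omega(T_X)\leq P+w[a,i)+g(i)+y+\lambda_Y.
\]
Indeed, if $T_X\subseteq M$, then $\omega(T_X)\leq\omega(H)\leq p_j+w[a,i)+g(i)$, and otherwise $T_X$ holds at most one prize in $M$. Together with~\eqref{eq:heavy} and Lemma~\ref{lem:bounds}(a), this gives
\begin{equation}\label{eq:gi}
 2g(i)+2y+\lambda_Y+P>2.
\end{equation}
The stop plan of $n\to i$ has gain $g(i)+y+w_0/2$ and leaves prizes of weight at least $\lambda_Y+p_0$ on its route. So this route is safe by Lemma~\ref{lem:stop}(a).

From~\eqref{eq:gi} and~\eqref{eq:XY} we get $g(i)>P/2$. Take a refuter of the stop plan of $b\to i$. Its score exceeds $1+P/2$. If it were disjoint from $M$, then $0$ would be an inner vertex of it by Lemma~\ref{lem:bounds}(c). It would then miss $p_0$ and all items of $H$, and have score below $1$ by~\eqref{eq:H}. So its front $m$ lies in $M$, and Lemma~\ref{lem:bounds}(b) gives $p_m-w(m,i)>\mu$. It follows that $m=j$ and $w(j,i)<p_j$. Therefore
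\[
 1+P<\omega(H)\leq p_j+w_j+w(j,i)+g(i)<2P+g(i).
\]
We now know that $g(i)>\max\{P/2,1-P\}$. The second inequality in Lemma~\ref{lem:bounds}(b) thus gives $f(j)+x>1-P/2$. The stop plan of $0\to j$ has gain $f(j)+x+w_0/2$ and leaves $p_0$ on its route. By Lemma~\ref{lem:stop}(a), this route is safe too.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:long} and~\ref{lem:short} contradict each other. So the assumption made in Subsection~\ref{sub:reduction} is false, and after undoing the scaling every instance on a cactus has value at most $1/3$. By Lemma~\ref{lem:example}, the unicyclic instance in Figure~\ref{fig:example} attains this bound.
\end{proof}

\section{Open Problems}\label{sec:open}

Cycles are cacti, so Theorem~\ref{thm:main} and the example in~\cite{HRUW14} place the maximum value on weighted cycles between $1/5$ and $1/3$. Our extremal instance relies on its leaves: Bob profits from starting in one, whereas Alice is trapped if she does. It therefore does not decide the conjecture on cycles from~\cite{HRUW14}.

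\begin{problem}
Determine the supremum of $\Delta(G,w)$ over all instances in which $G$ is a cycle.
\end{problem}

Our upper bound uses only that the chosen block is an edge or a cycle. The graphs attached to that block may be arbitrary. Chords inside the block are a real obstacle, because they let a player cut off the opponent and keep moving. Outerplanar graphs are a natural next class.

\begin{problem}
Is there an instance on an outerplanar graph with value greater than $1/3$?
\end{problem}

\begin{thebibliography}{9}

\bibitem{B93}
H.~L. Bodlaender, Complexity of path-forming games, Theoretical Computer Science 110 (1993) 215--245.

\bibitem{BK90}
H.~L. Bodlaender, T.~Kloks, Fast algorithms for the Tron game on trees, Technical report, Department of Computer Science, Utrecht University, 1990.

\bibitem{HRUW14}
D.~Hoske, J.~Rollin, T.~Ueckerdt, S.~Walzer, Playing weighted Tron on trees, arXiv:1412.4100, 2014.

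\bibitem{KMU11}
K.~Knauer, P.~Micek, T.~Ueckerdt, How to eat $4/9$ of a pizza, Discrete Mathematics 311 (2011) 1635--1645.

\bibitem{M12}
T.~Miltzow, Tron, a combinatorial game on abstract graphs, in: Fun with Algorithms (FUN 2012), Lecture Notes in Computer Science 7288, Springer, 2012, pp.~293--304.

\end{thebibliography}

\end{document}
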